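# A Fixed Budget Suffices for Polynomial Regret in Kernel-Based Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel classifiers are kept scalable by limiting their support vectors to a budget $B$. For fixed $B$, the standard guarantees carry an excess that grows linearly with the number of rounds $T$ on noisy data. We show that a fixed budget is enough for regret that is polynomially smaller than $T$. For any bounded kernel and any $U\ge1$, we give a randomized algorithm that never stores more than $80\lfloor U^2\rfloor$ support vectors. On every sequence, its expected number of mistakes exceeds the number of margin errors of the best function of norm at most $U$ by $\widetilde O(T^{1-c/U^2})$, where $c>0$ is an absolute constant. The budget is optimal up to the factor 80. The result follows from a general reduction: 80 restartable copies of a learner with mistake bound $d$ yield regret $\widetilde O(T^{1-c/d})$ under arbitrary noise. It therefore also covers multiclass kernel classifiers and every class of finite Littlestone dimension.

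## 1. Introduction

An online kernel classifier stores some of its past examples as support vectors, and their number determines its memory and its prediction time. Budget online learning fixes this number in advance. The basic question is whether a learner so constrained can still approach the accuracy of the best classifier, and how quickly.

The Forgetron (Dekel et al., 2005) and the Randomized Budget Perceptron (Cavallanti et al., 2007) bound their mistakes in terms of a multiple of the comparator's hinge loss. Dekel et al. also showed that about $U^2$ support vectors are necessary against comparators of norm $U$, even on separable data. Ahpatron (Liao et al., 2024) tightens these mistake bounds.

Zhao et al. (2012) asked for regret bounds, and in particular for polynomially sublinear regret at a fixed budget. Their bounded online gradient descent has regret $O(\|f\|T/\sqrt B)$ against a general $f$. Li & Liao (2024) replace $T$ by data-dependent quantities, which can be linear in $T$ under noise. These bounds give regret $T^{1-c}$ on all sequences only if $B$ grows polynomially with $T$.

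Memory has also been studied for finitely many experts (Peng & Zhang, 2023). Peng & Rubinstein (2023) obtain regret $\widetilde O(\sqrt{nT})$ for $n$ experts with a pool of polylogarithmic size, and they raise classes of bounded Littlestone dimension as a further direction. Their pool keeps experts for every time scale, so it grows with $T$. At the other extreme, Feige et al. (2014) study a player who holds one arm and cannot deliberately return to an arm it has left. There the regret is sublinear but cannot be better than order $T/\log^{3/2}T$.

In this paper we obtain polynomial regret from a pool of constant size, although a discarded support vector can never be recalled. We know of no earlier result of this kind. The main new device is an *audit*, which measures a classifier by how much a second slot can improve on it. We prove that either a classifier that passes its audits is found quickly, or the failed audits can be turned into a profit over the comparator.

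Section 2 states the result, presents the algorithm and gives the proofs. Section 3 concludes.

## 2. Algorithms and Analysis

### 2.1. Setting and Main Result

The sequence $(\mathbf x_t,y_t)$, $t\in[T]$, is arbitrary but fixed in advance. Expectations are over the algorithm's randomness, and $z_+=\max(z,0)$.

A *base learner* assigns a classifier $h_S$ to each list $S$ of examples. It is run from the empty list, appending each example that it misclassifies. A set $C\subseteq[T]$ is *$d$-clean* if the base learner makes at most $d$ mistakes on every subsequence of $C$.

**Theorem 1.** *For every base learner and all integers $d\ge1$ and $T\ge2$, there is a randomized algorithm that keeps at most 80 lists of at most $d$ examples each, such that for every sequence and every $d$-clean set $C$,*
$$\mathrm E[\text{mistakes}]\le T-|C|+R_d(T),\qquad R_d(T)=O\big(T^{1-1/(2000d)}\log^{19}T\big).$$
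*The implied constant is absolute.*

Besides the lists, the algorithm stores only $\mathrm{poly}(d,\log T)$ numbers. Now let $\mathcal H$ be an RKHS whose kernel satisfies $\kappa(\mathbf x,\mathbf x)\le1$, and let $U\ge1$.

**Corollary 2.** *With $B=80d$ stored examples, the expected number of mistakes exceeds each of the following by at most $R_d(T)$.*

1. *$\min_{\|f\|\le U}\#\{t:y_tf(\mathbf x_t)<1\}$, with $d=\lfloor U^2\rfloor$.*
2. *$\min_{\|f\|\le U}\sum_t\min\{1,(1-y_tf(\mathbf x_t))_+\}$, with $d=\lfloor8U^2+2\rfloor$.*
3. *The number of rounds with multiclass margin below 1 of any $(f_y)$ with $\sum_y\|f_y\|^2\le U^2$, with $d=\lfloor2U^2\rfloor$.*
4. *The number of mistakes of the best member of a class of Littlestone dimension $d$.*

*Proof.* For items 1, 3 and 4, let $C$ consist of the rounds on which the comparator is not charged. This set is $d$-clean by the mistake bounds $U^2$ for the Perceptron (Novikoff, 1962), $2U^2$ for the multiclass Perceptron (Crammer & Singer, 2003), and $d$ for the Standard Optimal Algorithm (Littlestone, 1988).

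For item 2 we use a random threshold, as in Cotter et al. (2013). Let $b$ be uniform on $[-1/2,1/2]$. Under the kernel $(\kappa+1)/2$, the function $2(f-b)$ has squared norm at most $8U^2+2$. It has margin below 1 on $(\mathbf x,y)$ with probability $\min\{1,(1-yf(\mathbf x))_+\}$. Apply item 1 and average over $b$. □

**Remark.** The learner must be charged for its mistakes and not for its hinge loss. Draw the examples uniformly from $n>\max(U^2,B^2/U^2)$ points $\mathbf e_i$ that are orthonormal in feature space, all labeled $+1$. An expansion on $B$ examples has expected hinge loss at least $1-B/n$. The function $f=Un^{-1/2}\sum_i\kappa(\mathbf e_i,\cdot)$ has hinge loss $1-U/\sqrt n$, so the hinge regret is linear. With high probability $f$ can be written with coefficients $O(1/T)$ on the examples. Hence the budget-independent $O(\sqrt T)$ bound (13) of Zhao et al. (2012) cannot hold as stated.

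### 2.2. Reduction to a Game with Few Slots

The game has $N$ steps and an unobserved reference sequence $\ell^*\in[0,1]^N$. Each of the player's slots holds at most one *arm*. Before any step, the player may discard arms for good and open new ones.

An arm opened at step $t$ is a random sequence $(\ell(s))_{s\ge t}$ in $[0,1]$. Its law depends only on $t$, and it is independent of everything else. With probability at least $p$ it is *good*, meaning that
$$\sum_{s=t}^u(\ell(s)-\ell^*(s))_+\le\varepsilon(u-t+1)\quad\text{for all }u\ge t.\tag{1}$$
After each step the player sees the losses of the arms it holds and pays the smallest. An empty slot has loss 1. The regret is the total paid minus $\sum_s\ell^*(s)$.

**Theorem 3.** *Let $N$ exceed an absolute constant and put $L=\lceil\log_2N\rceil$. If $p\ge N^{-1/500}$ and $N^{-1/500}\le\varepsilon\le L^{-35}$, then a player with 80 slots can guarantee expected regret at most $2\sqrt\varepsilon N$.*

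To apply this, group the rounds into $N=\lfloor T/w\rfloor$ steps of $w=\lceil\sqrt T\rceil$ rounds. Let $\ell^*(s)$ be the fraction of rounds in step $s$ that lie outside $C$. An arm is a copy of the base learner that guesses when to update, in the manner of Ben-David et al. (2009) and Hanneke et al. (2023).

Give each age $a\in[T]$, counted in rounds, the weight $\omega(a)=1/(a+w)$, and put $\Lambda=1+\ln T$. The arm draws independent ages $A_1,\dots,A_d$. Each equals $a$ with probability $\omega(a)/(2\Lambda)$ and is otherwise infinite. The arm starts from the empty list and appends an example only when it errs at one of these ages. Its loss on a step is its fraction of mistakes.

**Lemma 4.** *If $4d/w\le\varepsilon\le1$, this arm is good with probability at least $(\varepsilon/(8d\Lambda))^d$.*

*Proof.* Put $\tau=\varepsilon/(4d)$. Suppose that $A_1<\dots<A_i$ have been revealed and have caused updates on rounds of $C$. Let $E$ be the set of later ages at which the current classifier errs on a round of $C$. If $i=d$, then $E$ is empty.

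If $\omega(E)<\tau$, require all remaining draws to be infinite. Otherwise require $A_{i+1}$ to lie in the shortest initial segment of $E$ of weight at least $\tau$. That segment has weight at most $2\tau$.

Each draw meets its requirement with conditional probability at least $\tau/(2\Lambda)$. If all do, the arm's mistakes on $C$ have total weight at most $2\tau d=\varepsilon/2$. Each of the first $jw$ ages has weight at least $1/(2jw)$, so at most $\varepsilon jw$ of them are such mistakes. This gives (1). □

*Proof of Theorem 1.* Take $\varepsilon=8d\Lambda N^{-1/(500d)}$. The claimed bound is trivial if $T$ is bounded, if $d>\ln T$, or if $\varepsilon>L^{-35}$. Otherwise Lemma 4 gives $p=N^{-1/500}$, and Theorem 3 applies.

Within each step, follow the held arms by randomized exponential weights. With $k$ experts and $w$ rounds, this costs at most $\sqrt{(w/2)\ln k}$ more than the best expert (Cesa-Bianchi & Lugosi, 2006). The total excess is $2\sqrt\varepsilon T+O(T^{3/4})$, and $\sqrt\varepsilon=O(T^{-1/(2000d)}\log T)$. □

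It remains to prove Theorem 3. Throughout, $N$ is large. Put $F=L^3$, and let $W=F^K$, where $K$ is the largest even integer with $W\le N^{1/4}$. Then
$$W\ge N^{1/5},\qquad4FK\le L^4,\qquad W^{0.9}/p\le\varepsilon W.\tag{2}$$
A *window* is $W$ steps, and an *epoch* is $W$ windows.

We first build two one-slot procedures that collect *rewards*. For these, time is measured in *periods*, whose meaning depends on the use. An arm opened in period $t$ has rewards in $[0,1]$, with a law depending only on $t$.

In the analysis all arms and coins are drawn in advance, so a recursive call has an outcome even if it is not executed. We repeatedly use the fact that only one arm can be the final survivor in a slot. Counting of this kind also underlies Peng & Rubinstein (2023).

### 2.3. A Coarse Search

Consider $W$ periods, some of which are *marked*. The marks are fixed in advance and revealed online. A block of level $m$ is an aligned interval of $F^m$ periods, and it has $F$ children when $m\ge1$. Let $I_m(t)$ be the level-$m$ block containing $t$. For marked $t$, let $r_m(t)$ count the marks in $I_m(t)$ up to and including $t$.

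> **Algorithm 1.** Pick$(I)$
>
> If $I$ is a single period, open an arm and return it. Otherwise choose one of two stopping rules by a fair coin.
>
> (a) Draw $\theta$ uniformly from $\{2^j:-1\le j\le\log_2W\}$. Stop at the first child that returns an arm whose total reward so far is at least $\theta$.
>
> (b) Draw $h\in[W]$ with probability proportional to $1/h$. Stop at the child containing the $h$-th mark of $I$.
>
> Run Pick on the children in order, discarding their results until the rule stops. Hold the arm returned at that point, if any, to the end of $I$ and return it.

Let $V(I)$ be the sum, over the children $J$ of $I$, of the expected reward collected during Pick$(J)$. The strategy **Search** draws a level uniformly from $\{0,\dots,K-1\}$ and runs Pick on every block of that level. Its expected reward is $K^{-1}\sum_IV(I)$, where the sum is over all blocks of positive level.

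For an arm opened at $t$, let $Y_m$ be its reward from $t$ to the end of $I_m(t)$. Call level $m\in[K]$ *boosted* for this arm if $Y_{m-1}\ge\max\{1/2,4V(I_m(t))\}$.

**Lemma 5.** *With $\rho_m(t)=r_{m-1}(t)/r_m(t)$,*
$$\sum_{t\text{ marked}}\mathrm E\prod_{m\text{ not boosted}}\rho_m(t)\le W^{0.4},$$
*where the expectation is over the arm opened at $t$. If all periods are marked, the same holds with $\rho_m=1/F$.*

*Proof.* Fix the arm, and suppose that Pick$(I_{m-1}(t))$ returns it. Rule (b) is used and selects this child with probability at least $\rho_m/(2+2\ln W)$.

If $m$ is boosted, some available $\theta$ lies in $(Y_{m-1}/2,Y_{m-1}]$. By Markov's inequality, an earlier child reaches this $\theta$ with probability at most $V(I_m(t))/\theta\le1/2$. So rule (a) is used and selects the arm with probability at least $1/(8+4\log_2W)$.

Both denominators are at most $F^{0.4}$. Multiplying over the levels, the root returns the arm with probability at least $W^{-0.4}\prod_{m\text{ not boosted}}\rho_m$. These events are disjoint for different $t$. □

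**Lemma 6.** *Fix $b\in[0,1]^W$ on one window. Run Search with steps as periods, all marked, and with rewards $(b-\ell)_+$. Its expected reward $v$ satisfies*
$$\sum_s(b(s)-\ell^*(s))_+\le L^4(v+\varepsilon W).$$

*Proof.* Put $g=(b-\ell^*)_+$. Call $t$ exceptional if, for some $m>K/2$, the sum of $g$ from $t$ to the end of $I_{m-1}(t)$ is less than $4V(I_m(t))+\varepsilon F^{m-1}+1$. For fixed $m$, such steps form a suffix of each block of level $m-1$. Their total $g$-mass over all $m>K/2$ is therefore at most
$$4FKv+K\varepsilon W+2\sqrt W.$$

If $t$ is not exceptional, (1) shows that a good arm opened at $t$ is boosted at every $m>K/2$. By Lemma 5 and (2), there are at most $W^{0.9}/p\le\varepsilon W$ such $t$. Adding the two contributions proves the claim. □

### 2.4. An Accurate Search

Search has a polynomially small additive error but loses a polylogarithmic factor. The next procedure loses almost no factor but has a larger additive error. Put $\zeta=L^{-17}$.

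**Lemma 7.** *Consider $q\ge\sqrt W$ periods, with $q$ not known in advance, and an unknown $g\in[0,1]^q$. Suppose that, with probability at least $p$, the rewards $y$ of a new arm satisfy $\sum(g-y)_+\le\zeta j/2$ over its first $j$ periods, for every $j$. Then a one-slot strategy, **Refine**, has expected reward at least*
$$(1-L^{-1/5})\sum_tg(t)-L^{-15}q.$$

We use a new tree with branching $H=\zeta^{-6}$. The children of each block are divided into $\sqrt H$ consecutive *segments* of $\sqrt H$ children. Let $q_0=H^D$ be the largest power of $H$ not exceeding $W^{1/4}$. Then $D=\Theta(L/\log L)$ and $p\ge q_0^{-1/20}$.

Put $\beta=L^{-0.24}$. Let $\Theta$ consist of 0 and all powers $(1-\beta)^i\ge\zeta$ with $i\ge0$, so that $|\Theta|\le L$.

> **Algorithm 2.** The subroutines of Refine
>
> **Hold$(S,\theta)$** starts empty and visits the children $J$ of segment $S$ in order.
> - If an arm is held, keep it through $J$. Then discard it if its average reward, counted from the end of the child that supplied it, is below $\theta$.
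> - If no arm is held, then with probability $\zeta$ run Draw$(J)$ and hold its result. Otherwise $J$ is *idle*.
>
> **Draw$(I)$** opens and returns an arm if $I$ is a single period. Otherwise, with probability $1/2$ it runs Draw on a uniform child, and with probability $1/2$ it runs Hold on a uniform segment with a uniform $\theta\in\Theta$. It keeps the arm held at the end of that call, if any, to the end of $I$ and returns it.
>
> **Play$(I)$** does nothing on a single period. At an inactive level it runs Play on each child. At an active level it runs Hold on each segment, and Play on the idle children. The thresholds are chosen by Exp3 over $\Theta$, with the segment's average reward as feedback.

Refine makes each level in $[D]$ active independently with probability $6\ln L/D$. It then runs Play on consecutive blocks of $q_0$ periods. We use the fact that Exp3, with $k$ actions and $n$ rounds of rewards in $[0,1]$, has expected regret at most $3\sqrt{nk\ln k}$ (Auer et al., 2002).

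*Proof.* Fix one complete block of $q_0$ periods, with total $g$-mass $G$. We may assume $G\ge\zeta q_0$, since otherwise the shortfall is at most $\zeta q_0$. Write $g(I)$ for the mass of a block, and put
$$\mu_I=g(I)/|I|,\qquad\mathrm{dev}(I)=\sum_{J\text{ child of }I}|J|\,|\mu_J-\mu_I|.$$

**Step 1: $g$ is nearly constant at most levels.** This is an entropy form of the local repetition lemma of Feige et al. (2014). Let $\mathrm{KL}_I$ be the divergence of $(g(J)/g(I))_J$ from the uniform distribution. Telescoping gives
$$\sum_Ig(I)\mathrm{KL}_I=\sum_tg(t)\ln\frac{q_0g(t)}G\le G\ln(1/\zeta).$$
By Pinsker's inequality and Cauchy–Schwarz,
$$\sum_I\mathrm{dev}(I)\le G\sqrt{2D\ln(1/\zeta)}\le\beta^2DG.\tag{3}$$

Call a child $J$ of $I$ *safe* if every run of children that starts just after $J$ and stays in its segment has mean at least $(1-\beta)\mu_I$. The successors of the unsafe children can be covered, greedily from the left, by disjoint runs violating this condition. Hence $\mu_I$ times the total length of the unsafe children is at most $\mathrm{dev}(I)/\beta$, and their $g$-mass is at most $2\,\mathrm{dev}(I)/\beta$. By (3), the periods that lie in unsafe children at $D/3$ or more levels have mass at most $6\beta G$.

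**Step 2: most periods are covered at many levels.** Let $\theta_I$ be the largest element of $\Theta$ not exceeding $((1-\beta)\mu_I-\zeta)_+$. Then
$$0\le\mu_I-\theta_I\le2\beta\mu_I+3\zeta.\tag{4}$$
If an arm satisfies the hypothesis of the lemma and is supplied by a safe child, Hold with threshold $\theta_I$ never discards it. Indeed, over the next $j$ children it falls short of $g$ by at most $\zeta(j+1)|J|/2\le\zeta j|J|$.

Let $i(J)$ be the probability that $J$ is idle under threshold $\theta_I$. Suppose Draw$(J)$ returns such an arm. Then Draw$(I)$ returns it with probability at least $1/(2H)$. If $J$ is safe and $i(J)\ge1/2$, the probability is at least
$$\frac{\zeta}{4\sqrt H|\Theta|}\ge\frac{H^{1/4}}{2H}.$$
The root returns at most one arm. So the number of periods for which the second case occurs at $D/3$ or more levels is at most $2^Dq_0^{11/12}/p\le\zeta q_0$.

Outside a set of mass $6\beta G+\zeta q_0$, every period therefore lies in a child with $i(J)<1/2$ at $D/3$ or more levels.

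**Step 3: the reward.** Fix the active levels, and let $\Delta(I)$ be $g(I)$ minus the expected reward of Play$(I)$. At an inactive level, $\Delta(I)=\sum_J\Delta(J)$.

At an active level, compare Exp3 with the constant choice $\theta_I$. This costs at most $\zeta|I|$. Under that choice, the non-idle children earn average reward at least $\theta_I$, apart from at most two per call of Draw: the supplying child and the child after which the arm is discarded. There are at most $\zeta H$ such calls in expectation. Therefore
$$\Delta(I)\le\sum_J|J|\,|\mu_J-\theta_I|+3\zeta|I|+\sum_Ji(J)\Delta(J).$$

Unroll this recursion and average over the active levels. By (3) and (4), the first two terms contribute at most $6\ln L\,(3\beta G+6\zeta q_0)$. At the leaves, $g(t)$ is multiplied by the product of $i(J)$ over the active levels. Outside the exceptional set of Step 2, this product has expectation at most $(1-3\ln L/D)^{D/3}\le1/L$. The expected shortfall is thus at most
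$$(18\beta\ln L+6\beta+1/L)G+(36\ln L+1)\zeta q_0.$$
Sum over the complete blocks. The incomplete last block costs at most $q_0\le\zeta q$, and the claim follows. □

### 2.5. Audited Arms

From now on we work in one epoch. For a sequence $b$ of losses on its steps, write
$$\mathrm{Def}(b)=\sum(b-\ell^*)_+,\qquad\mathrm{Sur}(b)=\sum(\ell^*-b)_+.$$
The regret of $b$ is its deficit $\mathrm{Def}(b)$ minus its surplus $\mathrm{Sur}(b)$.

An *audited arm* is opened at the start of a window and uses two slots. The first holds an ordinary arm $\ell$, called its main arm. In every window, the second runs a fresh copy of the Search of Lemma 6 with $b=\ell$.

Let $\tilde\ell$ be the smaller of the two slots' losses. The *score* in a window is $W^{-1}\sum(\ell-\tilde\ell)\in[0,1]$. It is observable, and by Lemma 6 a small expected score certifies a small deficit. The difficulty is that a good arm can also have a large score, because other arms may beat $\ell^*$.

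In this subsection the periods are the $W$ windows, with the blocks of Section 2.3. The **leader** always holds one audited arm. A window is marked when the leader opens a new one, and $n$ denotes the number of marks.

> **Algorithm 3.** The leader
>
> An audited arm opened in window $t$ starts with allowance 1. After each window:
> 1. If its total score exceeds its allowance, replace it.
> 2. Otherwise, for each $m\in[K]$ such that $I_{m-1}(t)$ has just ended, add $r_m(t)\xi_m$ to the allowance. Here $\xi_m\in[1,W]$ is fresh, with $\Pr(\xi_m\ge z)=1/z$ for $z\in[1,W]$.

**Lemma 8.** *The leader's expected total score is at most $L^5\,\mathrm En$.*

*Proof.* The total score is at most $2n$ plus all additions. For each $m$, a block of level $m-1$ gives at most one addition. Its factor $r_m$ is at most the number of marks in the parent block. These factors therefore sum to at most $KFn$ over all levels. Finally, $\mathrm E\xi_m=1+\ln W$. □

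Let $b$ be a sequence of losses in $[0,1]$, revealed online, which may depend on the leader. The **harvester** uses two slots and its own independent randomness. It runs Search on audited arms, with the leader's marks and with reward $W^{-1}\sum(b-\tilde\ell)_+$ per window. Let $\mathrm{Gain}$ be $W$ times its total reward.

The following lemma is the core of the proof. It says that if the leader opens many arms, a profit is available.

**Lemma 9.** $W\,\mathrm En\le2L^4\big(\mathrm E\,\mathrm{Gain}+\mathrm E\,\mathrm{Sur}(b)+\varepsilon W^2\big)$.

*Proof.* Let $t$ be marked, and let $e$ be an independent audited arm opened at $t$. Let $X_j$ be its score from $t$ to the end of $I_j(t)$. Call $j\in\{0,\dots,K\}$ *heavy* if $X_j>r_j$, and *light* otherwise. Index 0 is light, since $r_0=1$. Put $r_{K+1}=W$ and define
$$\pi^+(t,e)=\prod_{j\text{ heavy}}\frac{r_j}{r_{j+1}},\qquad\pi^-(t,e)=\prod_{j\text{ light}}\frac{r_j}{r_{j+1}}.$$
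Their product is $1/W$, so
$$\pi^+(t,e)+\pi^-(t,e)\ge W^{-1/2}.\tag{5}$$

**The leader controls $\pi^+$.** Suppose the leader opens $e$ at $t$. For light $j$, its allowance covers the score $X_j$ automatically. For a maximal run $j_1,\dots,j_2$ of heavy indices we have $X_{j_2}\le r_{j_2+1}$, because either $j_2+1$ is light or $j_2=K$. The whole run is therefore covered if $\xi_{j_1}\ge r_{j_2+1}/r_{j_1}$.

Thus $e$ survives the epoch with probability at least $\pi^+(t,e)$. Whether $t$ is marked, and its ranks $r_j(t)$, are determined before $e$ is drawn. Since at most one arm survives,
$$\mathrm E\sum_{t\text{ marked}}\mathrm E_e\,\pi^+(t,e)\le1.\tag{6}$$

**The harvester controls $\pi^-$.** Condition on the marks and on $b$, and let $V$ refer to the harvester. For a block $I$, let $\sigma(I)$ be $\varepsilon|I|$ plus $W^{-1}$ times the surplus of $b$ on $I$. At every step,
$$\ell-\tilde\ell\le(\ell-\ell^*)_++(\ell^*-b)_++(b-\tilde\ell)_+.$$
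So if the main arm of $e$ is good, then $Y_{m-1}\ge X_{m-1}-\sigma(I_m(t))$.

Call a mark $t$ exceptional if
$$r_{m-1}(t)<8V(I_m(t))+2\sigma(I_m(t))\quad\text{for some }m\in[K].$$
The marks in one child have distinct positive ranks. The number of exceptional marks is therefore at most $F\sum_I(8V(I)+2\sigma(I))$. Its expectation is at most
$$\frac{8FK}W\,\mathrm E\,\mathrm{Gain}+\frac{2FK}W\big(\mathrm E\,\mathrm{Sur}(b)+\varepsilon W^2\big).\tag{7}$$

Now let $t$ be a non-exceptional mark, and let the main arm of $e$ be good. If $m-1$ is heavy, then $Y_{m-1}\ge r_{m-1}/2+4V(I_m(t))$, so level $m$ is boosted. Lemma 5 gives
$$\sum_{t\text{ non-exceptional}}\mathrm E_e\big[\mathbf 1_{\text{good}}\,\pi^-(t,e)\big]\le W^{0.4}.$$
Together with (5) and (6), this bounds the expected number of non-exceptional marks by $W^{1/2}(1+W^{0.4})/p\le2\varepsilon W$. Add (7) and use (2). □

### 2.6. The Complete Player

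The leader's deficit may exceed the available profit by a polylogarithmic factor. We remove this factor with a constant number of copies of Refine. The leader's score serves as their clock, which makes the additive error of Lemma 7 proportional to that score, apart from a polynomially small term.

*Proof of Theorem 3.* Let $b_0$ be the loss sequence of the leader's main arms, and let $x_j$ be the leader's score in window $j$.

**The clock.** Group the windows online into *ticks*. A tick ends when its total score reaches 1, when it has $\lceil\varepsilon^{-1/2}\rceil$ windows, or when the epoch ends. The number $q$ of ticks satisfies
$$\sqrt W\le\sqrt\varepsilon W/2\le q\le\sum_jx_j+2\sqrt\varepsilon W.$$

Let $\bar x_j$ be the conditional mean of $x_j$ given the past and the loss sequences of the main arms. Since $e^{-x}\le1-x/2$ on $[0,1]$, the quantity $\exp\sum(\bar x_j/2-x_j)$ over any fixed interval has mean at most 1. With probability at least $1-1/W$, all intervals of windows therefore satisfy
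$$\sum\bar x_j\le2\sum x_j+6\ln W.$$
On this event, Lemma 6 bounds the deficit of $b_0$ on every tick by
$$L^4W(6+6\ln W)\le Z:=2L^5W.$$

Let $Q$ be the sum over ticks of the amount by which this deficit exceeds $Z$. Then $\mathrm EQ\le W$. By Lemma 8,
$$P:=\mathrm E[Zq]\le2L^{10}W\,\mathrm En+4L^5\sqrt\varepsilon W^2.\tag{8}$$

**The layers.** For $i=0,\dots,75$, one slot runs Refine with ticks as periods. The reward of an arm on a tick is $\min\{1,Z^{-1}\sum(b_i-\ell)_+\}$. Let $b_{i+1}$ be the stepwise minimum of $b_i$ and this slot's loss. The harvester runs against $b_{75}$.

All components run simultaneously, and none affects those it depends on. They use $2+76+2=80$ slots.

Condition on the leader and the layers below layer $i$. On each tick, put
$$g=\min\Big\{1,Z^{-1}\sum(b_i-\ell^*)_+\Big\}.$$
Since $b_i\le b_0$, we have $Z\sum g\ge\mathrm{Def}(b_i)-Q$. By (1), the rewards of a good arm satisfy $\sum(g-y)_+\le\sqrt\varepsilon j\le\zeta j/2$ over its first $j$ ticks. Hence Lemma 7 applies.

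Write $R_i$ for the expected regret of $b_i$ and $S_i$ for its expected surplus. Put $\delta=L^{-1/5}$ and $\eta=L^{-15}P+W$. Then
$$R_{i+1}\le R_i-(1-\delta)(R_i+S_i)+\eta\le\delta R_i-S_i/2+\eta.$$
Since $R_0\le P+W$ and $\delta^{75}=L^{-15}$, it follows that
$$R_{75}\le3\eta,\qquad R_{76}\le3\eta-S_{75}/2.$$

**The balance.** The player pays the minimum over all slots, so its expected regret is at most both $R_{76}$ and $R_{75}-\mathrm E\,\mathrm{Gain}$. Averaging these bounds and applying Lemma 9, the regret is at most
$$3\eta-\frac{S_{75}+\mathrm E\,\mathrm{Gain}}4\le3L^{-15}P+3W-\frac{W\,\mathrm En}{8L^4}+\frac{\varepsilon W^2}4.$$
By (8), the coefficient of $W\,\mathrm En$ is at most $6L^{-5}-L^{-4}/8\le0$. The remaining terms total at most $\sqrt\varepsilon W^2$.

Restart the player in each epoch. The incomplete last epoch costs at most $W^2\le\sqrt N$, so the total regret is at most $2\sqrt\varepsilon N$. □

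## 3. Conclusions

We showed that $O(U^2)$ support vectors, the order already needed for separable data, suffice for polynomial regret against margin errors on every fixed sequence. The same holds for any mistake-bounded learner, with a constant-factor increase in stored examples.

The result is asymptotic. Its constants are far from practical, and we report no experiments. The proof requires the sequence to be independent of the algorithm's randomness, and we do not claim that the exponent is optimal. It remains open whether polynomial regret is possible with exactly $\lfloor U^2\rfloor$ support vectors, and whether two slots suffice in Theorem 3.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Cavallanti, G., Cesa-Bianchi, N., and Gentile, C. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 2007.

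Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Cotter, A., Shalev-Shwartz, S., and Srebro, N. Learning optimally sparse support vector machines. *ICML*, 2013.

Crammer, K. and Singer, Y. Ultraconservative online algorithms for multiclass problems. *JMLR*, 2003.

Dekel, O., Shalev-Shwartz, S., and Singer, Y. The Forgetron: A kernel-based Perceptron on a fixed budget. *NIPS*, 2005.

Feige, U., Koren, T., and Tennenholtz, M. Chasing ghosts: Competing with stateful policies. *FOCS*, 2014. arXiv:1407.7635.

Hanneke, S., Moran, S., Raman, V., Subedi, U., and Tewari, A. Multiclass online learning and uniform convergence. *COLT*, 2023. arXiv:2303.17716.

Li, J. and Liao, S. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916, 2024.

Liao, Y., Li, J., Liao, S., Hu, Q., and Dang, J. Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound. *AAAI*, 2024. arXiv:2312.07032.

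Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

Novikoff, A. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

Peng, B. and Rubinstein, A. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023. arXiv:2303.01673.

Peng, B. and Zhang, F. Online prediction in sub-linear space. *SODA*, 2023. arXiv:2207.07974.

Zhao, P., Wang, J., Wu, P., Jin, R., and Hoi, S. C. H. Fast bounded online gradient descent algorithms for scalable kernel-based online learning. *ICML*, 2012. arXiv:1206.4633.
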